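# WHEN CHANNEL ATTENTION HELPS: A FOURTH-MOMENT CRITERION FOR SPHERICAL POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much a learned channel gate can reduce the approximation error of a network with $m$ frozen random ReLU channels. The target $f$ is a unit-norm spherical harmonic of fixed degree $\ell\ge2$ in dimension $d$. The answer is governed by one number, the excess kurtosis $\kappa(f)=\mathbb E f^4-3$. If $\kappa(f)$ stays away from zero and $d^{\ell-1}\ll m\lesssim d^\ell$, one gate lowers the error by a constant. If $\kappa(f)$ is polynomially small, attention improves on the best linear readout only by a factor $1+o(1)$, at every width up to $d^\ell$ times a power of $\log d$. This remains true with $d^c$ trained readouts followed by an arbitrary $\exp(d^c)$-Lipschitz head, for a constant $c>0$. The polynomial approximation barrier for random features thus extends from linear readouts to nonlinear networks with target-dependent representations. In particular, the worst-case error of the attention network has order $\min\{1,d^\ell/m\}$, with the same leading constant as without attention.

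## 1 INTRODUCTION

In this paper, we study the ReLU attention network of Anonymous (2027). Its first layer consists of $m$ biased ReLU channels with frozen random directions. A sigmoid gate, driven by a trained linear combination of the channels, reweights them before a linear output. Anonymous (2027) prove that one gradient step on the gate strictly enlarges the prediction space. They also prove that the trained network learns spherical polynomials of degree $\ell$ with risk $O((\log d)^{-2})$ at width $m\asymp d^\ell(\log d)^2$.

Without attention, width of order $d^\ell$ is necessary (Ghorbani et al., 2021; Kamath et al., 2020). These bounds count the dimension of a prediction space chosen independently of the target. As Anonymous (2027, Appendix H) point out, they do not apply once the gate is learned. A larger prediction space also need not contain a substantially better predictor. We ask the following question.

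**Question.** For which spherical harmonics can a learned gate substantially outperform the best linear combination of the same channels?

We answer it in terms of the fourth moment of the target. Theorem 4.1 bounds the gain from attention above and below through $|\kappa(f)|$. For example, the normalized monomial $x_1x_2x_3$ used in the simulations of Anonymous (2027) has $\kappa\to24$, and one gate gains a constant. The normalized sum of $\lfloor d/3\rfloor$ disjoint copies of this monomial has $\kappa=O(1/d)$, and even $d^c$ gates gain asymptotically nothing.

**Contributions.** To our knowledge, this is the first characterization of the targets on which a gate over random features helps. It also gives the first sharp width lower bound for this network with its gate trained. The bound holds for explicit targets and for every training procedure. Counting parameters cannot give it, since the readouts may have polynomially more coefficients than the target space has dimensions, and the head is nonparametric.

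### 1.1 Related Work

Lower bounds for a linear readout of random features are due to Yehudai & Shamir (2019), Kamath et al. (2020), and Ghorbani et al. (2021). Hu et al. (2024) compute its limiting risk at $m\asymp d^\ell$. Nichani et al. (2023) and Fu et al. (2025) show that nonlinear functions of learned readouts help on hierarchical targets. The work closest in spirit is Wen et al. (2025). At $m\asymp d^2$, they show that low-dimensional structure in the target can break Gaussian equivalence, and they prove a central limit theorem uniformly over constrained readouts. Their predictor is one linear readout.

Our probabilistic starting point is the fourth moment theorem (Nualart & Peccati, 2005) and the Malliavin–Stein method (Nourdin & Peccati, 2012). Asymptotic independence on Wiener chaos is studied by Nourdin & Rosiński (2014), Tudor (2023), and Herry et al. (2024). Our norm $\beta$ is the eigenregularity parameter of De & Servedio (2014). We need independence from a growing number of nonpolynomial variables, tested at exponentially fine scales. We obtain it by combining Stein's method with a dimension count, in the spirit of simultaneous-message lower bounds (Håstad & Goldmann, 1991; Babai et al., 2003).

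Sections 2–4 present the model, a gate construction, and the results. All proofs are in the appendices.

**Notations.** For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the uniform probability law on $\mathbb S^{d-1}$. For vectors and tensors they are Euclidean. Matrices carry the subscripts $\mathrm{op}$ and $F$. Positive constants $c,C$ depend only on the fixed parameters of Theorem 4.1, and $\widetilde O$ hides fixed powers of $\log d$. The dimension is always sufficiently large.

### 1.2 Comparison with Existing Width Guarantees

Table 1: Guarantees for unit-norm targets of degree $\ell$. Here $N_\ell\asymp d^\ell$ is the harmonic dimension, $\eta>0$ is fixed, and $\alpha$ is the expected error of the best linear readout.

| Result | Predictor | Guarantee |
|---|---|---|
| Ghorbani et al. (2021) | One linear readout | Error $1-o(1)$ if $m\le d^{\ell-\eta}$ |
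| Kamath et al. (2020) | Linear in $m$ target-independent features | Worst-case error at least $1-m/N_\ell$ |
| Anonymous (2027) | One learned gate | Upper bound $O((\log d)^{-2})$ at $m\asymp d^\ell(\log d)^2$ |
| Corollary 4.2 | One learned gate | Gain bounded on both sides through $\kappa(f)$ |
| Corollary 4.3 | Any $\exp(d^c)$-Lipschitz head on $d^c$ readouts | Worst-case error $(1+o(1))\alpha\asymp\min\{1,d^\ell/m\}$ |

## 2 PROBLEM SETUP

Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$, with dimension $N_k\asymp d^k$ and orthogonal projection $\Pi_k$. The target is a deterministic $f\in\mathcal H_\ell$ with $\|f\|=1$. Put
$$\kappa(f):=\|f\|_{L^4}^4-3,\qquad \delta_f:=|\kappa(f)|+1/d .$$
For $n\le d/\ell$, comparison with Gaussian moments gives the example
$$f_n\propto\sum_{i=1}^n x_{(i-1)\ell+1}\cdots x_{i\ell},\qquad \kappa(f_n)=\frac{3^\ell-3}{n}+O(1/d).\tag{1}$$

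### 2.1 The ReLU Attention Network

Let $m$ be divisible by four, and draw $J=m/4$ independent uniform directions $\mathbf q_j$. Put $\phi_{\mathbf q}(\mathbf x)=\max\{\sqrt d\,\mathbf q^\top\mathbf x+1/2,\,0\}$. The channels are two copies of each $\phi_{\pm\mathbf q_j}$. We use their even and odd parts $\phi_j^{(\pi)}=(\phi_{\mathbf q_j}+(-1)^\pi\phi_{-\mathbf q_j})/2$, for $\pi\in\{0,1\}$, and collect them in a vector $\boldsymbol\phi$ of length $2J$.

A *readout* is a function $w_{\mathbf a}=\mathbf a^\top\boldsymbol\phi$, and $\mathcal V$ is the space of readouts. The attention networks of Anonymous (2027, equations (5) and (76)) are the functions
$$h=u+v\,\big(g(w)-\tfrac12\big),\qquad u,v,w\in\mathcal V,\qquad g(y)=\big(1+e^{-\max\{y,-1\}}\big)^{-1}.\tag{2}$$
We consider three classes.

- $\mathcal A$ contains the networks (2) whose three coefficient vectors have norm at most $\exp((\log d)^2)$.
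- $\mathcal N_t$ contains all $F(\mathbf A^\top\boldsymbol\phi)$ such that $\mathbf A$ has at most $t$ columns, $\|\mathbf A\|_{\rm op}\le1$, and $F$ is $e^t$-Lipschitz.
- $\mathcal S_\Lambda$ contains all $F(w_1,\dots,w_r)$ with $r$ arbitrary, $w_i\in\mathcal V$, $F\in C^1$, and sensitivity $\sum_i\|w_i\|\,\|\partial_iF(w_1,\dots,w_r)\|\le\Lambda$.

Since $\sup_{\mathbf x}\|\boldsymbol\phi(\mathbf x)\|\le d^C$ at our widths, $\mathcal A\subset\mathcal N_t$ for $t\ge(\log d)^3$. The error without attention, and the gain of a class $\mathcal C$, are
$$\alpha:=\mathbb E\inf_{h\in\mathcal V}\|f-h\|^2,\qquad \operatorname{Gain}(\mathcal C,f):=\alpha-\mathbb E\inf_{h\in\mathcal C}\|f-h\|^2 .$$
Expectations are over the directions. By Lemma B.1, $\alpha$ does not depend on $f$.

## 3 A PRODUCT GATE

A gate with a small score multiplies two readouts. We use it to fit the product of lower-degree harmonics that correlates best with $f$.

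**Construction 1.**

1. Among unit $B\in\mathcal H_s$ and $B'\in\mathcal H_{\ell-s}$ with $1\le s<\ell$, maximize $\langle f,BB'\rangle$. Call the maximum $\beta(f)$.
2. Form the Monte Carlo readouts $\widehat B,\widehat B'$ of Lemma B.1. Replace both by zero if either has norm above $2$.
3. Return $h=\Pi_{\mathcal V}f+\lambda\widehat B\cdot\frac2\theta\tanh(\theta\widehat B'/2)$, with $\lambda,\theta>0$ chosen in Appendix D.

Here $\Pi_{\mathcal V}$ is the projection onto $\mathcal V$. When $|\theta\widehat B'|<1$, the predictor has the form (2) with $w=\theta\widehat B'$ and $v=4\lambda\widehat B/\theta$.

## 4 MAIN RESULTS

**Theorem 4.1 (Gain from attention).** Fix $\ell\ge2$, $L\ge0$, and $\varepsilon\in(0,1)$, and put $\gamma=10^{-6}/\ell$. There are $c,C,d_0>0$ such that the following hold for all $d\ge d_0$, all $m\le d^\ell(\log d)^L$, and all unit $f\in\mathcal H_\ell$.

(i) *One gate.* If $m\ge d^{\ell-1}$, then
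$$\operatorname{Gain}(\mathcal A\cap\mathcal S_9,f)\ge c\,\alpha^2|\kappa(f)|-C\big(d^{\ell-1}/m+1/d\big).$$

(ii) *Arbitrary heads.* For every integer $t$ with $(\log d)^C\le t\le\delta_f^{-\gamma}$,
$$\operatorname{Gain}(\mathcal N_t,f)\le\varepsilon\min\{\alpha,1-\alpha\}+C/t .$$

(iii) *Bounded sensitivity.* For every $\Lambda\ge1$,
$$\operatorname{Gain}(\mathcal S_\Lambda,f)\le\varepsilon\min\{\alpha,1-\alpha\}+C\Lambda\,\delta_f^{1/10}.$$

**Corollary 4.2 (Fourth-moment criterion).** Let $f$ and $m$ depend on $d\to\infty$.

(a) Suppose $m/d^{\ell-1}\to\infty$ and $m=O(d^\ell)$. For each fixed $\Lambda\ge9$,
$$\operatorname{Gain}(\mathcal S_\Lambda,f)\to0\quad\Longleftrightarrow\quad \|f\|_{L^4}^4\to3 .$$

(b) Suppose $d^{\ell-1+\eta}\le m\le d^{\ell-\eta}$ for fixed $\eta>0$. Then
$$c|\kappa(f)|-Cd^{-\eta}\le\operatorname{Gain}(\mathcal A,f)\le(\log d)^C\delta_f^{\gamma}+Cd^{-\eta}.$$

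**Corollary 4.3 (Optimal width).** Let $m\le d^\ell(\log d)^L$. For $\mathcal C=\mathcal A$, and also for $\mathcal C=\mathcal N_t$ with $t=\lfloor d^{\gamma/2}\rfloor$,
$$\sup_{f\in\mathcal H_\ell,\ \|f\|=1}\mathbb E\inf_{h\in\mathcal C}\|f-h\|^2=(1+o(1))\,\alpha\asymp\min\{1,d^\ell/m\}.$$
The target $f_{\lfloor d/\ell\rfloor}$ in (1) attains the supremum asymptotically.

Uniformly vanishing risk therefore requires $m/d^\ell\to\infty$, even with unlimited data. The predictor trained by Anonymous (2027) lies in $\mathcal A$ except with superpolynomially small probability, by their equations (7) and (129) and Markov's inequality. Their rate $(\log d)^{-2}$ is thus optimal in $\mathcal A$ at their width.

**Proof roadmap.** Part (i) analyzes Construction 1. Part (iii) uses Steps 1–2 below, and part (ii) uses all four.

*Step 1. A nearly Gaussian residual.* Small $|\kappa(f)|$ means that $f$ has little correlation with products of lower-degree harmonics. Lemma B.2 shows that a residual $R\perp\mathcal V$ of the linear fit inherits this property. It remains to show that $R$ is nearly orthogonal to every network.

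*Step 2. Gradients.* Lemma C.1 shows that the gradient of $R$ is nearly orthogonal, at typical inputs, to the gradient of any readout.

*Step 3. High degrees.* We evaluate a network at $M\approx n^{\ell-1/2}$ reflections of one input, obtained by changing the signs of $n$ blocks of coordinates. By Lemma C.2, the $M$ values of $R$ are nearly Gaussian and nearly independent of the high-degree parts of the readouts.

*Step 4. Low degrees.* The $M$ values of a polynomial of degree below $\ell$ lie in a fixed space of dimension $O(n^{\ell-1})\ll M$. That is too little freedom to correlate with $M$ independent Gaussians.

## 5 CONCLUSION

The fourth moment of a spherical harmonic decides whether a learned gate can improve its approximation by frozen random channels. For nearly Gaussian targets, the best linear readout is asymptotically optimal within a much larger nonlinear class.

The results are asymptotic, and $\gamma$ is far from optimized. Some limit on the number of readouts is necessary, since $d$ of the odd features already determine the input. We do not treat completely unrestricted weights, and we do not claim that gradient descent finds Construction 1.

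---

**Guide to the appendix.** Appendix A collects harmonic tools, Appendix B studies the linear fit, and Appendix C proves the decoupling estimates. Appendix D proves the main results. Throughout, $K_0=3\ell+6$, and $K\ge K_0$ is a constant with the parity of $\ell$, chosen in Lemma B.2. We write $\mathcal Z=\mathcal H_\ell\oplus\dots\oplus\mathcal H_{K+1}$.

## A HARMONIC ANALYSIS AND CONCENTRATION TOOLS

### A.1 Harmonics, Tensors, and the Fourth Moment

Polynomials of degree at most $k$ satisfy $\|h\|_{L^p}\le(p-1)^{k/2}\|h\|$ for $p\ge2$, both on the sphere and in Gaussian space. We use this hypercontractivity freely.

Let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$, and put $G_{k,\mathbf q}(\mathbf x)=\sqrt{N_k}P_k(\mathbf q^\top\mathbf x)$. This is a unit vector, and $\langle G_{k,\mathbf q},B\rangle=B(\mathbf q)/\sqrt{N_k}$ for $B\in\mathcal H_k$. Expanding $\phi_{\mathbf q}=\sum_k\zeta_kG_{k,\mathbf q}$ gives
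$$\Pi_kw_{\mathbf a}=\zeta_kS_k\mathbf a^{(k)},\qquad S_k\mathbf v:=\sum_{j=1}^Jv_jG_{k,\mathbf q_j},$$
where $\mathbf a^{(k)}$ is the block of $\mathbf a$ with the parity of $k$.

For each fixed $k$ we have $|\zeta_k|\asymp1$ (Anonymous, 2027, Lemma F.1). Indeed, $\zeta_0,\zeta_1$ have positive limits. For $k\ge2$ the limit is a positive multiple of $\mathrm{He}_{k-2}(-1/2)$, and a monic integer polynomial cannot vanish at $-1/2$.

Put $\Gamma(u,v)=d^{-1}\langle\nabla_{\mathbb S}u,\nabla_{\mathbb S}v\rangle$, with spherical gradients, and $\lambda_k=k(k+d-2)/d$. Then $\sum_k\lambda_k\zeta_k^2=\mathbb E_{\mathbf x}\Gamma(\phi_{\mathbf q},\phi_{\mathbf q})\le1$. For $Z\in\mathcal Z$ and Lipschitz $h$, integration by parts gives
$$\langle Z,h\rangle=\mathbb E_{\mathbf x}[D_Zh],\qquad D_Zh:=\sum_p\lambda_p^{-1}\Gamma(\Pi_pZ,h).\tag{3}$$
The operator $D_Z$ obeys the chain rule.

Every $h\in\mathcal H_k$ equals $d^{k/2}\langle T_h,\mathbf x^{\otimes k}\rangle$ for a symmetric traceless tensor $T_h$, and $\langle h,h'\rangle=c_{k,d}\langle T_h,T_{h'}\rangle$ with $c_{k,d}\asymp1$. For $B\in\mathcal H_s$ and $B'\in\mathcal H_{k-s}$, tracelessness gives $\langle h,BB'\rangle=c_{k,d}\langle T_h,T_B\otimes T_{B'}\rangle$. Write $\otimes_s$ for contraction of $s$ indices, and $T^{[s]}$ for the $d^s\times d^{k-s}$ flattening. Define
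$$\beta(h;B):=\sup_{\|B'\|=1}\langle h,BB'\rangle\asymp\|T_h\otimes_sT_B\|,$$
$$\beta(h):=\max_{1\le s<k}\ \sup_{\|B\|=1}\beta(h;B)\asymp\max_{1\le s<k}\|T_h^{[s]}\|_{\rm op}.$$
The comparisons hold because contractions of $T_h$ are symmetric and traceless. For $Z\in\mathcal Z$, put $\beta(Z)=\max_p\beta(\Pi_pZ)$. This is an orthogonally invariant norm. Since $T^{[1]}$ has rank at most $d$, it satisfies $c\|Z\|/\sqrt d\le\beta(Z)\le C\|Z\|$.

For a standard Gaussian vector $\mathbf g$, the variable $\langle T_f,\mathbf g^{\otimes\ell}\rangle$ lies in the $\ell$th Wiener chaos. Its fourth cumulant is comparable to $\sum_{s=1}^{\ell-1}\|T_f\otimes_sT_f\|^2$ (Nourdin & Peccati, 2012, Section 5.2). Each summand is the sum of the fourth powers of the singular values of $T_f^{[s]}$. Gaussian and spherical moments of a homogeneous polynomial of fixed degree, in this scaling, differ by a factor $1+O(1/d)$. Hence
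$$c\beta(f)^4-C/d\le\kappa(f)\le C\beta(f)^2+C/d.\tag{4}$$

### A.2 The Sampled Directions

Let $\mathcal E_1$ be the event that $|\mathbf q_i^\top\mathbf q_j|\le d^{-1/3}$ for all $i\ne j$. Its complement has probability at most $m^2e^{-d^{1/3}/2}$, which is negligible in every expectation below.

Put $\varrho=(\log d)^{4K}$. Let $\mathcal E_2$ be the event that, for all $s\le4K$, all unit $B\in\mathcal H_s$, and all $i$, the $i$th largest of the numbers $|B(\mathbf q_j)|$ is at most $\sqrt{6N_s/i}+\varrho$.

**Lemma A.1.** $\Pr[\mathcal E_2^c]\le Cd^{-4}$.

*Proof.* **Outline.** We use the perceptron as a compression scheme, an idea from Littlestone & Warmuth (1986). Fix $s$.

*Step 1. Short signed sums.* Consider a nonzero sum $v=\sum_{i=1}^n\pm G_{s,\mathbf q_{j_i}}$, with repetitions allowed. By hypercontractivity, each unused direction independently satisfies $|v(\mathbf q_j)|\ge\varrho\|v\|/3$ with probability at most $(md)^{-4}$. Outside probability $\sum_{n\ge1}(2J^2)^n(md)^{-4n}\le d^{-4}$, every such sum has fewer than $n$ unused directions with this property.

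*Step 2. Compression.* Let $y\ge\varrho$, and suppose $I=\{j:|B(\mathbf q_j)|\ge y\}$ is nonempty. Put $u_j=\operatorname{sign}(B(\mathbf q_j))G_{s,\mathbf q_j}$. Start from $v=0$, and add $u_j$ to $v$ whenever some $j\in I$ has $\langle v,u_j\rangle\le1$. After $n$ additions,
$$ny/\sqrt{N_s}\le\langle v,B\rangle\le\|v\|\le\sqrt{3n}.$$
The process therefore stops with $n\le3N_s/y^2$ and $\|v\|\le3\sqrt{N_s}/y$. At that point $|v(\mathbf q_j)|>\sqrt{N_s}\ge\varrho\|v\|/3$ for all $j\in I$. Step 1 gives $|I|\le2n\le6N_s/y^2$, as required. □

**Lemma A.2.** On $\mathcal E_1$, we have $\|S_k^*S_k-\mathbf I\|_{\rm op}\le1/d$ for all $k\ge K_0$. On $\mathcal E_1\cap\mathcal E_2$, we have $\|S_k\|_{\rm op}=\widetilde O(1)$ for all $k\ge\ell$. On the same event, for $\ell<k\le4K$, $\|\mathbf v\|\le1$, $1\le s<k$, and $B\in\mathcal H_s$ with $\|B\|\le1$,
$$\beta(S_k\mathbf v)\le C\|\mathbf v\|_4+\widetilde O(d^{-1/2}),\tag{5}$$
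$$\beta(S_k\mathbf v;B)=\widetilde O\Big(d^{-1/2}+\sqrt{(N_{k-s}+N_\ell)/N_k}\ \max_{j:\,v_j\ne0}|B(\mathbf q_j)|\Big).\tag{6}$$

*Proof.* **Outline.** We bound the Gram matrices, then evaluate products at the directions.

*Step 1. Gram matrices.* Laplace's formula is $P_k(y)=\mathbb E(y+\mathrm i\sqrt{1-y^2}\,\omega)^k$, where $\omega$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. The base has modulus at most one, so
$$|P_k(y)|\le\mathbb E(y^2+\omega^2)^{K_0/2}\le Cd^{-\ell-2}\qquad(k\ge K_0,\ |y|\le d^{-1/3}).\tag{7}$$
The entries of $S_k^*S_k$ are $P_k(\mathbf q_i^\top\mathbf q_j)$, and row sums give the first claim. Summing the bounds in $\mathcal E_2$ gives
$$\sum_jB(\mathbf q_j)^2=\widetilde O(N_s+N_\ell)\|B\|^2\qquad(B\in\mathcal H_s,\ s\le4K),\tag{8}$$
which proves the second claim.

*Step 2. Products.* For unit $B'\in\mathcal H_{k-s}$, we have $\langle S_k\mathbf v,BB'\rangle=N_k^{-1/2}\sum_jv_j\,\Pi_k(BB')(\mathbf q_j)$. The components of $BB'$ below degree $k$ have bounded norm. By (8), replacing $\Pi_k(BB')$ with $BB'$ costs $\widetilde O(d^{-1/2})$. Cauchy–Schwarz and (8) for $B'$ now give (6).

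Let $v_{(i)}$ be the decreasing rearrangement of $|v_j|$. The rearrangement inequality and $\mathcal E_2$ give
$$N_k^{-1/2}\sum_j|v_jB(\mathbf q_j)B'(\mathbf q_j)|\le C\sum_iv_{(i)}\Big(\frac1i+\frac{\varrho}{\sqrt{di}}+\frac{\varrho^2}{\sqrt{N_k}}\Big).$$
Hölder's inequality bounds the first term by $C\|\mathbf v\|_4$. Cauchy–Schwarz bounds the others by $\widetilde O(d^{-1/2})$. □

## B THE LINEAR FIT AND ITS RESIDUAL

We use the following consequence of Schur's lemma. If a random subspace of $L^2$ has an orthogonally invariant law, its expected projection acts on $\mathcal H_\ell$ as a scalar. Taking traces bounds this scalar by the expected dimension divided by $N_\ell$.

**Lemma B.1.** The number $\alpha$ is independent of $f$, and
$$\mathbb E\,\Pi_{\mathcal V}f=(1-\alpha)f,\qquad 1-\alpha\le m/N_\ell,\qquad\alpha\asymp\min\{1,d^\ell/m\}.$$
For unit $B\in\mathcal H_s$ with $s\le\ell$, the readout $\widehat B=\frac{\sqrt{N_s}}{J\zeta_s}\sum_jB(\mathbf q_j)\phi_{\mathbf q_j}$ satisfies $\mathbb E\|\widehat B-B\|_{L^4}^4\le C(N_s/m)^2$.

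*Proof.* Schur's lemma gives the independence of $f$ and the first two displayed claims. The readout $\widehat B$ averages $J$ independent terms with mean $B$ and fourth moment $O(N_s^2)$. This proves its error bound and, with $B=f$, the upper bound on $\alpha$.

On $\mathcal E_1$, the components of degrees $\ell$ and $K_0$ give
$$\|f-w_{\mathbf a}\|^2\ge\|f-\zeta_\ell S_\ell\mathbf a^{(\ell)}\|^2+c\|\mathbf a^{(\ell)}\|^2\ge c\,\langle f,(c+\zeta_\ell^2S_\ell S_\ell^*)^{-1}f\rangle .$$
Average over an orthonormal basis of $\mathcal H_\ell$. Since $\operatorname{tr}S_\ell S_\ell^*=J$, Jensen's inequality bounds the average below by $c/(c+\zeta_\ell^2J/N_\ell)$. □

Let $\psi_j$ be the sum of $\zeta_kG_{k,\mathbf q_j}$ over $\ell\le k\le K$ with $k\equiv\ell\pmod2$. Let $R=f-\sum_jb_j\psi_j$ be the residual of the orthogonal projection of $f$ onto their span. Since $\langle R,\phi_{\pm\mathbf q_j}\rangle=\pm\langle R,\psi_j\rangle=0$, we have $R\perp\mathcal V$. Also $\langle R,f\rangle=\|R\|^2\le1$. Thus every $h\in L^2$ satisfies
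$$\|f-h\|^2\ge2\langle R,f-h\rangle-\|R\|^2=\|R\|^2-2\langle R,h\rangle.\tag{9}$$

**Lemma B.2.** The constant $K$ can be chosen so that
$$\mathbb E\|R\|^2\ge\alpha-\varepsilon\min\{\alpha,1-\alpha\}-C/d.\tag{10}$$
There is an event $\mathcal E\subset\mathcal E_1\cap\mathcal E_2$ of probability at least $1-d^{-1/2}$ on which
$$\beta(R)\le C\delta_f^{1/10},\qquad\max_{p,j}|\langle R,G_{p,\mathbf q_j}\rangle|=\widetilde O(N_\ell^{-1/2}).\tag{11}$$

*Proof.* **Outline.** Step 1 controls the truncation. Step 2 removes one direction at a time. Step 3 bounds the flattenings of the degree-$\ell$ component.

*Step 1. Truncation.* On $\mathcal E_1$, we have $\zeta_{K_0}S_{K_0}\mathbf b=-\Pi_{K_0}R=\Pi_{K_0}(f-R)$. Hence
$$\|\mathbf b\|^2\le C_0\min\{\|R\|^2,1-\|R\|^2\},$$
with $C_0$ independent of $K$. Let $\mathcal P$ be the polynomials of degree below $\ell$. Restoring the degrees above $K$ in each $\psi_j$, and using $\sum_{k>K}\zeta_k^2\le1/K$, gives
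$$\operatorname{dist}(f,\mathcal V+\mathcal P)^2\le\|R\|^2+2\|\mathbf b\|^2/K .$$
By Schur's lemma, the left side has mean at least $\alpha-\dim\mathcal P/N_\ell$. With $\rho=\mathbb E\|R\|^2$, we obtain $\alpha-\rho\le(2C_0/K)\min\{\rho,1-\rho\}+C/d$. If $\rho\le\alpha$, then $\min\{\rho,1-\rho\}\le\min\{\alpha,1-\alpha\}+\alpha-\rho$. A large $K$ gives (10).

*Step 2. Removing a direction.* Let $R^j$ and $\widetilde\psi_j$ be the residuals of $f$ and $\psi_j$ after projection onto the other $\psi_i$. Then
$$R^j-R=b_j\widetilde\psi_j,\qquad b_j=\langle R^j,\psi_j\rangle/\|\widetilde\psi_j\|^2 .$$
On $\mathcal E_1$, the degree-$K_0$ components give $c\le\|\widetilde\psi_j\|\le C$.

Suppose $u$ does not depend on $\mathbf q_j$. Then $\langle u,\psi_j\rangle$, $\langle u,\widetilde\psi_j\rangle$, and $\langle u,G_{p,\mathbf q_j}\rangle$ for $\ell\le p\le K$ are polynomials in $\mathbf q_j$ of degree at most $K$. Their $L^2$ norms are at most $C\|u\|/\sqrt{N_\ell}$. Hypercontractivity gives
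$$\mathbb E_{\mathbf q_j}\big[\langle R-R^j,u\rangle^2\mathbf 1_{\mathcal E_1}\big]\le C\|u\|^2/N_\ell^2,\qquad\mathbb E\|R-R^j\|^4\le C/N_\ell^2.\tag{12}$$
It also shows that, outside probability $1/d$, all $b_j$ and all $\langle R^j,G_{p,\mathbf q_j}\rangle$ are $\widetilde O(N_\ell^{-1/2})$. This proves the second bound in (11). It also gives $\|\mathbf b\|_4=\widetilde O(d^{-1/2})$, so (5) yields $\beta(\Pi_kR)=\widetilde O(d^{-1/2})$ for $k>\ell$.

*Step 3. Degree $\ell$.* Schur's lemma gives $\mathbb ER=\rho f$. Fix $1\le s<\ell$. Let $\Delta$ and $\Delta_j$ be the $s$-flattenings of $\Pi_\ell R-\rho f$ and $\Pi_\ell R^j-\rho f$. Both have bounded Frobenius norm.

By the Efron–Stein inequality and (12), every unit linear functional of $\Delta$ has variance at most $Cm/N_\ell^2$. Summing over columns gives $\|\mathbb E\Delta\Delta^\top\|_{\rm op}\le Cmd^{\ell-1}/N_\ell^2=\widetilde O(1/d)$. The trace is bounded, so $\|\mathbb E\Delta\Delta^\top\|_F^2=\widetilde O(1/d)$.

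A second use of Efron–Stein gives
$$\mathbb E\|\Delta\Delta^\top-\mathbb E\Delta\Delta^\top\|_F^2\le C\sum_j\mathbb E\big[\|\Delta_j(\Delta-\Delta_j)^\top\|_F^2+\|\Delta-\Delta_j\|_F^4\big]\le Cmd^s/N_\ell^2 .$$
Here (12) was applied to each entry of $\Delta_j(\Delta-\Delta_j)^\top$. The corresponding functionals have total squared norm at most $Cd^s\|\Delta_j\|_F^2$.

Thus $\mathbb E\|\Delta\|_{\rm op}^4=\widetilde O(1/d)$. Outside probability $\widetilde O(d^{-3/5})$, we get $\beta(\Pi_\ell R)\le\beta(f)+Cd^{-1/10}$. Now apply (4). □

## C DECOUPLING ESTIMATES

**Lemma C.1.** Work on $\mathcal E_1$. Let $Z\in\mathcal Z$, and let $h$ be the sum of $\Pi_{>4K}w_{\mathbf a}$ and a polynomial of degree at most $4K$. Then
$$\|D_Zh-\langle Z,h\rangle\|\le C\beta(Z)\|h\|+C\sum_{\ell\le p<k\le4K}\beta(\Pi_kh;\Pi_pZ).$$
The same bound holds when $h$ is composed with an orthogonal map.

*Proof.* **Outline.** We bound the standard deviation of $D_Zh$, treating bounded degrees and the tail separately. We may assume $Z\in\mathcal H_p$. The last assertion follows by applying the inverse map to $Z$.

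*Step 1. Bounded degrees.* For $u\in\mathcal H_k$ with $1\le k\le4K$, we have $\Gamma(Z,u)=U(\sqrt d\,\mathbf x)-pkZu/d$, where
$$U(\mathbf g)=\big\langle\nabla\langle T_Z,\mathbf g^{\otimes p}\rangle,\nabla\langle T_u,\mathbf g^{\otimes k}\rangle\big\rangle .$$
The term $pkZu/d$ has norm at most $C\beta(Z)\|u\|$. Since $U$ is homogeneous, conditioning on $\mathbf g/\|\mathbf g\|$ gives $\operatorname{Var}U(\sqrt d\,\mathbf x)\le C\operatorname{Var}U(\mathbf g)$.

The product formula for Wiener chaos bounds the latter by $C\sum_s\|T_Z\otimes_sT_u\|^2$, summed over $1\le s\le\min\{p,k\}$ with $2s<p+k$. A contraction with $s<p$ has norm at most $C\beta(Z)\|u\|$. The remaining case $s=p<k$ contributes $C\beta(u;Z)$.

*Step 2. Diagonal terms of the tail.* Degrees $4K+1$ and $4K+2$ give $\|\mathbf a\|\le C\|h\|$. We treat the two parities separately. Put $y_j=\sqrt d\,\mathbf q_j^\top\mathbf x$. The tail is $\sum_ja_j\chi(y_j)$, where $\chi$ is orthogonal to polynomials of degree at most $4K$. It is a $1$-Lipschitz function minus a polynomial with bounded coefficients, so $\chi'(y_j)$ has bounded moments. We have
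$$\Gamma(Z,\chi(y_j))=\chi'(y_j)z_j,\qquad z_j=d^{-1/2}\partial_{\mathbf q_j}Z-p\,y_jZ/d .$$
The polynomial $z_j$ has degree at most $K+2$ and norm at most $C\beta(Z)$. The diagonal terms of the second moment therefore sum to at most $C\beta(Z)^2\|\mathbf a\|^2$.

*Step 3. Off-diagonal terms.* Let $j\ne j'$. The conditional expectation of $z_jz_{j'}$ given $(y_j,y_{j'})$ is a polynomial of degree at most $2K+4$. Its coefficients are $O(\beta(Z)^2)$, because the moments of $(y_j,y_{j'})$ converge uniformly to those of two independent Gaussians.

The density of $y_j$ is proportional to $(1-y^2/d)^{(d-3)/2}$. Integration by parts shows that $(1-y^2/d)\chi'(y)$ is orthogonal to all polynomials of degree below $4K$. Insert the identity
$$1=(1-y^2/d)\sum_{r=0}^{\ell+1}(y^2/d)^r+(y^2/d)^{\ell+2}.$$
It follows that, for $i\le2K+4$, the components of $y_j^i\chi'(y_j)$ of degree below $K_0$ have norm $O(d^{-\ell-2})$. Together with (7), this gives
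$$|\langle y_j^i\chi'(y_j),\,y_{j'}^{i'}\chi'(y_{j'})\rangle|\le Cd^{-\ell-2}\qquad(i,i'\le2K+4).$$
The off-diagonal terms thus sum to at most $Cmd^{-\ell-2}\beta(Z)^2\|\mathbf a\|^2$. □

The next lemma requires no regularity of the test function in its second argument. We use the following result of Ambrosio et al. (2018, Theorem 4.1, with the maximal and Riesz inequalities recalled there). For Lipschitz $u$ on standard Gaussian space $\mathbb R^k$, there is $u^\sharp\ge0$ such that, for $\xi,\xi'$ outside a null set,
$$|u(\xi)-u(\xi')|\le\|\xi-\xi'\|\big(u^\sharp(\xi)+u^\sharp(\xi')\big),\qquad\|u^\sharp\|_{L^{3/2}}\le C\|\nabla u\|_{L^{3/2}}.\tag{13}$$
The constant is independent of $k$.

**Lemma C.2.** Let $1\le\nu<d$ and $d^{-1/2}\le\delta<1$. Let $\mathbf Y,\mathbf Z,\mathbf V$ be vectors of at most $\nu$ functions each, with $\mathbf Z$ and $\mathbf V$ of equal length. Assume that $Y_i,Z_i\in\mathcal Z$ have norm at most $\nu$, and that $V_i$ is Lipschitz with $\mathbb E_{\mathbf x}\Gamma(V_i,V_i)\le\nu^2$. Suppose that each of
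$$D_{Y_i}Y_j-\langle Y_i,Y_j\rangle,\qquad D_{Y_i}V_j,\qquad D_{Z_i}V_j-\mathbf 1_{i=j}$$
has norm at most $\delta$. Let $\mathbf Y^*$ be an independent centered Gaussian vector with the covariance of $\mathbf Y$. If $\Psi$ is Borel, takes values in $[0,1]$, and is $\nu$-Lipschitz in its first argument, then
$$|\mathbb E\Psi(\mathbf Y,\mathbf V)-\mathbb E\Psi(\mathbf Y^*,\mathbf V)|\le C\nu^6\delta^{1/8}.$$

*Proof.* **Outline.** Steps 1–2 show that adding a little noise to $\mathbf V$ is almost undetectable. Step 3 applies Gaussian interpolation to the smoothed test function.

*Step 1. Maps close to the identity.* Let $\xi$ be standard Gaussian in $\mathbb R^k$ with $k\le\nu$. Let $\vartheta:\mathbb R^k\to\mathbb R^k$ be Lipschitz with $\mathbb E\vartheta=0$, and let $e$ be the $L^{3/2}$ norm of $\|\nabla\vartheta\|_F$. We claim that
$$d_{\rm TV}(\xi+\vartheta(\xi),\xi)\le C\nu^{3/2}e.\tag{14}$$
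By (13), after removing a null set, $\mathrm{id}+\vartheta$ is injective on $\Omega=\{\sum_i\vartheta_i^\sharp\le1/4\}$. Moreover $\Pr[\Omega^c]\le C\nu e$. For a Borel set $A$, the area formula gives
$$\Pr[\xi\in A]\ge\mathbb E\big[\mathbf 1_\Omega\mathbf 1_A(\xi+\vartheta)\,\mathcal J\big],\qquad\mathcal J=|\det(\mathbf I+\nabla\vartheta)|\exp\big(-\xi^\top\vartheta-\|\vartheta\|^2/2\big).$$
The distance in (14) is therefore at most $\Pr[\Omega^c]+\mathbb E(1-\mathcal J)_+$. We have $(1-\mathcal J)_+\le\nu\|\nabla\vartheta\|_F+(1+\|\xi\|)\|\vartheta\|$. The Gaussian Poincaré inequality gives $\|\vartheta_i\|_{L^{3/2}}\le Ce$, and Hölder's inequality proves (14).

*Step 2. Adding noise.* Put $\eta=\delta^{1/8}$. Regard $\mathbf Y$ and $\mathbf V$ as functions of a Gaussian vector through $\mathbf x=\mathbf g/\|\mathbf g\|$. Let $\mathbf X(\mathbf g)$ have columns $X_i=\sum_p\lambda_p^{-1}\nabla\langle T_{\Pi_pZ_i},\mathbf g^{\otimes p}\rangle$. Then
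$$X_i^\top\nabla V_j=\sum_p\lambda_p^{-1}(\|\mathbf g\|/\sqrt d)^{p-2}\,\Gamma(\Pi_pZ_i,V_j),$$
which is within $\delta+C\nu^2d^{-1/2}$ of $\mathbf 1_{i=j}$ in $L^{3/2}$.

Let $\mathbf g'=\sqrt{1-\eta^2}\,\mathbf g+\eta\mathbf z$, with $\mathbf z$ an independent standard Gaussian. Hermite expansion and hypercontractivity give
$$\|X_i(\mathbf g')-X_i(\mathbf g)\|_{L^6}+\|Y_i(\mathbf g')-Y_i(\mathbf g)\|_{L^2}\le C\nu\eta .$$
By Hölder's inequality,
$$\|X_i(\mathbf g)^\top\nabla V_j(\mathbf g')-\mathbf 1_{i=j}\|_{L^{3/2}}\le C\nu^2\eta.\tag{15}$$

Outside probability $C\nu^{3/2}\eta$, we have $\eta\|\mathbf X(\mathbf g)\|_{\rm op}<1$. There we realize $\mathbf z=\eta\mathbf X(\mathbf g)\xi+\mathbf z_0$, where $\mathbf z_0$ is conditionally Gaussian with covariance $\mathbf I-\eta^2\mathbf X\mathbf X^\top$, and $\xi$ is standard Gaussian and independent of $(\mathbf g,\mathbf z_0)$.

Given $(\mathbf g,\mathbf z_0)$, the affine space traced by $\mathbf g'$ almost surely misses the origin, since $\nu<d$. Thus $\xi\mapsto\eta^{-2}\mathbf V(\mathbf g')$ is Lipschitz, and its Jacobian has entries $X_i(\mathbf g)^\top\nabla V_j(\mathbf g')$. By (14), (15), and Jensen's inequality, the conditional law of $\mathbf V(\mathbf g')$ is within average total variation $C\nu^6\eta$ of a Gaussian law with covariance $\eta^4\mathbf I$.

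Adding independent $N(0,\eta^6\mathbf I)$ noise changes such a Gaussian law by at most $\sqrt\nu\,\eta$. The vector $\mathbf Y(\mathbf g)$ is fixed under the conditioning, and exchanging it with $\mathbf Y(\mathbf g')$ inside $\Psi$ costs $C\nu^3\eta$. Let $\widetilde\Psi$ be the convolution of $\Psi$ with $N(0,\eta^6\mathbf I)$ in both arguments. Using the Lipschitz bound for the first argument, we conclude that
$$|\mathbb E\Psi(\mathbf Y,\mathbf V)-\mathbb E\widetilde\Psi(\mathbf Y,\mathbf V)|\le C\nu^6\eta .$$
The same argument applies with $\mathbf Y^*$ in place of $\mathbf Y$.

*Step 3. Interpolation.* By (3) and Gaussian integration by parts, the derivative in $\theta$ of $\mathbb E\widetilde\Psi(\sqrt\theta\,\mathbf Y+\sqrt{1-\theta}\,\mathbf Y^*,\mathbf V)$ equals
$$\frac12\sum_{i,j}\mathbb E\big[(D_{Y_i}Y_j-\langle Y_i,Y_j\rangle)\,\partial_{y_i}\partial_{y_j}\widetilde\Psi\big]+\frac1{2\sqrt\theta}\sum_{i,j}\mathbb E\big[D_{Y_i}V_j\ \partial_{y_i}\partial_{v_j}\widetilde\Psi\big].$$
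The second derivatives are $O(\eta^{-6})$. Integration over $[0,1]$ gives at most $C\nu^2\delta\eta^{-6}=C\nu^2\eta^2$. □

## D DETAILED PROOFS

### D.1 The Residual Is Nearly Orthogonal to Every Network

**Proposition D.1.** Let $t$ be as in Theorem 4.1(ii). On $\mathcal E$, every $h\in\mathcal N_t$ with $\|h\|\le2$ satisfies $|\langle R,h\rangle|\le C/t$.

*Proof.* **Outline.** Step 1 separates a few influential channels. Step 2 constructs reflections that fix them. Step 3 verifies the hypotheses of Lemma C.2. Step 4 covers the possible low-degree values.

Fix the directions and $h=F(\mathbf A^\top\boldsymbol\phi)$. Put
$$n=t^{80},\qquad M=n^{\ell-1/2},\qquad\nu=n^\ell,\qquad\tau=\nu^{-240}.$$
The assumptions and (11) give $d\ge\delta_f^{-1}\ge\nu^{12500}$ and $\beta(R)\le\nu^{-1000}$. We choose the exponent in $t\ge(\log d)^C$ so that $t$ exceeds $(\log d)^3$ and every $\widetilde O(1)$ factor used below.

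Clip $F$ to $[-t^2,t^2]$. This changes $\langle R,h\rangle$ by at most $\|R\|_{L^4}\|h\|\Pr[|h|>t^2]^{1/4}\le C/t$.

*Step 1. Influential channels.* Start from $\mathbf A'=\mathbf A$, and write $\mathbf G=\mathbf A'^\top\mathbf A'+e^{-4t}\mathbf I$. While some row $\mathbf r$ of $\mathbf A'$ has $\mathbf r^\top\mathbf G^{-1}\mathbf r>\tau$, set both rows of its direction to zero and update $\mathbf G$.

Each removal multiplies $\det\mathbf G$ by at most $e^{-\tau}$. The determinant stays between $e^{-4t^2}$ and $2^t$. The set $I_0$ of removed directions therefore has size at most $5t^2/\tau\le\nu^{241}$. Put $E=\operatorname{span}\{\mathbf q_j:j\in I_0\}$.

Discard the singular values of $\mathbf A'$ below $e^{-2t}$. This changes $h$ uniformly by at most $e^{-t}d^C\le1/t$. The remaining left singular vectors $\mathbf a_i$ are orthonormal and vanish on the rows of $I_0$. The stopping rule gives $\|\mathbf a_i\|_\infty^2\le2\tau$. With $H_i=\Pi_{\ge\ell}w_{\mathbf a_i}$, we may now write
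$$h=F(\mathbf W_0+\mathbf U\mathbf H)$$
for a constant matrix $\mathbf U$. Each coordinate of $\mathbf W_0$ is bounded by $d^C$, and is a polynomial of degree below $\ell$ plus a function of the projection of $\mathbf x$ onto $E$.

Define $Z_i=\zeta_K^{-2}\Pi_KH_i+\zeta_{K+1}^{-2}\Pi_{K+1}H_i$. Lemma A.2 gives
$$\langle Z_i,H_j\rangle=\mathbf 1_{i=j}+O(1/d),\qquad\|Z_i\|\le C,\qquad\|H_i\|^2+\mathbb E_{\mathbf x}\Gamma(H_i,H_i)\le t^2,$$
$$\beta(Z_i)\le C\nu^{-60},\qquad\beta(\Pi_kH_i)\le C\nu^{-60}\quad(\ell<k\le4K).\tag{16}$$

Let $u$ be a harmonic component of $R$ or of some $Z_i$. For $j\in I_0$ we have $\|T_u\otimes_1\mathbf q_j\|\le C\nu^{-1000}$. For $R$, this follows from the bound on $\beta(R)$. For $Z_i$, apply (6) to $B=G_{1,\mathbf q_j}$, which has absolute value at most $d^{1/6}$ at every other direction.

The Gram matrix of the directions in $I_0$ is at least $\mathbf I/2$. Hence the projection $\mathbf P_E$ satisfies $\mathbf P_E\preceq2\sum_{j\in I_0}\mathbf q_j\mathbf q_j^\top$, and
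$$\|\mathbf P_ET_u^{[1]}\|_F^2\le\nu^{-120}.\tag{17}$$

*Step 2. Reflections.* By Hoeffding's inequality, there are $\mathbf s^1,\dots,\mathbf s^M\in\{\pm1\}^n$ whose pairwise inner products have absolute value at most $\omega n$, where $\omega^2=6\ell(\log n)/n$. Note that $M\omega^{2\ell}\le t^{-32}$ and $\omega^{2K}\le\nu^{-3}$.

Complete an orthonormal basis of $E$ by a Haar-random orthonormal basis of $E^\perp$. Assign each new basis vector independently and uniformly to one of $n$ blocks. Let $O_\mu$ fix $E$ and multiply block $i$ by $s_i^\mu$. For $u\in\mathcal H_k$ as in (17), $v\in\mathcal H_k$, and $\mu\ne\mu'$, we claim that
$$\mathbb E\langle u\circ O_\mu,v\circ O_{\mu'}\rangle^2\le C(\omega^{2k}+\nu^{-120})\|v\|^2.\tag{18}$$

In the chosen basis $(\mathbf e_i)$, the inner product is $c_{k,d}\sum_{I}(T_u)_I(T_v)_I\prod_{i\in I}\sigma_i$, summed over $k$-tuples $I$. Outside $E$, the signs $\sigma_i$ are independent, with mean at most $\omega$ in absolute value. We separate three kinds of tuples.

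- Tuples that meet $E$ are controlled by (17) and Cauchy–Schwarz.
- For tuples with a repeated index outside $E$, put $d'=\dim E^\perp$. The fourth moments of a uniform unit vector give
$$\mathbb E\sum_{\mathbf e_i\in E^\perp}\|T_u\otimes_2\mathbf e_i^{\otimes2}\|^2\le\frac{2\|T_u\|^2+\|T_u\otimes_2\mathbf P_{E^\perp}\|^2}{d'+2}\le\frac{2+\dim E}{d'+2}\|T_u\|^2 .$$
The last step uses $T_u\otimes_2\mathbf P_{E^\perp}=-T_u\otimes_2\mathbf P_E$. Cauchy–Schwarz again suffices.
- Given the basis, the remaining tuples have a sum with mean at most $\omega^k\|T_u\|\|T_v\|$ in absolute value. By Efron–Stein, its variance is at most $C\sum_i\|T_u\otimes_1\mathbf e_i\|^2\|T_v\otimes_1\mathbf e_i\|^2\le C\beta(u)^2\|v\|^2$.

This proves (18).

Form the vectors of functions $\mathbf R=(R\circ O_\mu)_\mu$, $\mathbf V=(H_i\circ O_\mu)_{\mu,i}$, and $\mathbf Z^0=(Z_i\circ O_\mu)_{\mu,i}$. Put
$$\Sigma=\mathbb E_{\mathbf x}\mathbf Z^0\mathbf V^\top,\qquad\Theta=\mathbb E_{\mathbf x}\mathbf R\mathbf V^\top,\qquad\Sigma_R=\mathbb E_{\mathbf x}\mathbf R\mathbf R^\top .$$
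The entries of $\Theta$ with equal reflection indices vanish, because $R$ is orthogonal to $\mathcal V$ and to all degrees below $\ell$. Summing (18) over the entries with distinct reflection indices and applying Markov's inequality, we can fix the reflections so that
$$\|\Sigma-\mathbf I\|_{\rm op}\le\tfrac12,\qquad\|\Theta\|_F^2\le CMt^{-29},\qquad\big\|\Sigma_R-\|R\|^2\mathbf I\big\|_F^2\le CMt^{-32}.\tag{19}$$

*Step 3. Exact orthogonality.* Put $\mathbf Z=\Sigma^{-1}\mathbf Z^0$ and $\mathbf Y=\mathbf R-\Theta\mathbf Z$. Then $\mathbb E_{\mathbf x}\mathbf Z\mathbf V^\top=\mathbf I$ and $\mathbb E_{\mathbf x}\mathbf Y\mathbf V^\top=0$. Since $\Pi_k\mathbf V=\zeta_k^2\Pi_k\mathbf Z^0$ for $k\in\{K,K+1\}$, the covariance of $\mathbf Z^0$ is at most $C\Sigma$. Therefore
$$\sum_\mu\|Y_\mu-R_\mu\|^2\le C\|\Theta\|_F^2\le CMt^{-29}.\tag{20}$$
Each entry of $\mathbf Z$ or $\mathbf Y-\mathbf R$ combines entries of $\mathbf Z^0$ with total absolute coefficient at most $CM$. Thus all entries of $\mathbf Y$ and $\mathbf Z$ have norm at most $\nu$ and satisfy $\beta\le\nu^{-59}$. Lemma C.1, (16), and the inequality $\beta(u;B)\le\beta(u)\|B\|$ now verify the hypotheses of Lemma C.2 with $\delta=\nu^{-56}$.

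*Step 4. Covering the low-degree values.* Fix $\mathbf x$. The vector $O_\mu\mathbf x$ is affine in $\mathbf s^\mu$, and its projection onto $E$ does not depend on $\mu$. Each coordinate of $\mathbf W_0(O_\mu\mathbf x)$ is therefore a polynomial of degree below $\ell$ in $\mathbf s^\mu$.

The array $(\mathbf W_0(O_\mu\mathbf x))_\mu$ thus lies in a subspace of dimension at most $t(n+1)^{\ell-1}$ that does not depend on $\mathbf x$. Its norm is at most $e^t$. Choose an $e^{-2t}$-net $\mathcal Q$ of the corresponding ball with $\log|\mathcal Q|\le Ct^2n^{\ell-1}$, and define
$$\Psi(\mathbf y,\mathbf v)=\min\Big\{1,\ \max_{\mathbf p\in\mathcal Q}\Big|\frac1M\sum_\mu y_\mu F(\mathbf p_\mu+\mathbf U\mathbf v_\mu)\Big|\Big\}.$$
This function is $t^2/\sqrt M$-Lipschitz in $\mathbf y$. For an independent standard Gaussian $\xi\in\mathbb R^M$, the Gaussian maximal inequality gives
$$\mathbb E\Psi(\|R\|\xi,\mathbf V)\le t^2\sqrt{2\log(2|\mathcal Q|)/M}\le Ct^{-17}.$$

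Take a centered Gaussian pair $(\mathbf Y^*,\mathbf R^*)$, independent of $\mathbf x$, with the covariance of $(\mathbf Y,\mathbf R)$. Write $\mathbf R^*=\Sigma_R^{1/2}\xi$. By (19),
$$\mathbb E\big\|\mathbf R^*-\|R\|\xi\big\|^2\le\sqrt M\,\big\|\Sigma_R-\|R\|^2\mathbf I\big\|_F\le CMt^{-16}.$$
Together with (20), this gives $\mathbb E\Psi(\mathbf Y^*,\mathbf V)\le Ct^{-6}$. Lemma C.2 adds at most $C/\nu$, so $\mathbb E\Psi(\mathbf Y,\mathbf V)\le Ct^{-6}$.

Finally, orthogonal invariance gives $\langle R,h\rangle=\mathbb E_{\mathbf x}\big[M^{-1}\sum_\mu R_\mu\cdot(h\circ O_\mu)\big]$. Replace $\mathbf R$ by $\mathbf Y$, and round the array $(\mathbf W_0(O_\mu\mathbf x))_\mu$ to $\mathcal Q$. By (20) and the Lipschitz bound on $F$, the expectation changes by at most $C/t$. The resulting average $X$ satisfies $\|X\|\le Ct^2$ and $\min\{1,|X|\}\le\Psi(\mathbf Y,\mathbf V)$. Hence
$$\mathbb E|X|\le\mathbb E\Psi(\mathbf Y,\mathbf V)+\|X\|\sqrt{\mathbb E\Psi(\mathbf Y,\mathbf V)}\le C/t .\qquad\square$$

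### D.2 Proof of Theorem 4.1 and Its Corollaries

*Proof of Theorem 4.1.* **Outline.** We analyze Construction 1, then apply (9) to the two larger classes.

*Step 1. Part (i).* Put $\eta=d^{\ell-1}/m\le1$. Lemma B.1 and Hölder's inequality give $\mathbb E\|\widehat B\widehat B'-BB'\|^2\le C\eta$. This bound survives the replacement by zero, which has probability $O(\eta)$. Since $\mathbb E(f-\Pi_{\mathcal V}f)=\alpha f$,
$$\mathbb E\|f-\Pi_{\mathcal V}f-\lambda\widehat B\widehat B'\|^2\le\alpha-2\lambda\alpha\beta(f)+C\lambda\sqrt\eta+C\lambda^2\le\alpha-2\lambda\alpha\beta(f)+C_1\lambda^2+\eta .$$
Take $\lambda=\alpha\beta(f)/C_1$, with $C_1$ large enough that $\lambda\le1$.

The coefficients and uniform norms of $\widehat B,\widehat B'$ are at most $d^C$. For a sufficiently small inverse power $\theta$ of $d$, Construction 1 therefore has the form (2) and is uniformly within $1/d$ of $\Pi_{\mathcal V}f+\lambda\widehat B\widehat B'$. Its sensitivity is at most $1+2\lambda\|\widehat B\|\|\widehat B'\|\le9$.

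On $\mathcal E_1$, Lemma A.2 bounds the coefficient norm of $\Pi_{\mathcal V}f$ by $C$, so the predictor lies in $\mathcal A$. Off $\mathcal E_1$, use the zero predictor. The gain is at least $\alpha^2\beta(f)^2/C_1-\eta-C/d$, and (4) proves (i).

*Step 2. Part (ii).* A predictor with $\|h\|>2$ has error above $1\ge\|R\|^2$. For the others, (9) and Proposition D.1 give $\|f-h\|^2\ge\|R\|^2-C/t$ on $\mathcal E$. Take expectations, and use (10) and $\Pr[\mathcal E^c]\le d^{-1/2}\le1/t$.

*Step 3. Part (iii).* Work on $\mathcal E$. A unit readout $w$ has coefficient norm at most $C$ and satisfies $\langle R,w\rangle=0$. By (11), $|\Pi_pR(\mathbf q_j)|=\widetilde O(\sqrt{N_p/N_\ell})$. Thus (6) gives $\beta(\Pi_kw;\Pi_pR)=\widetilde O(d^{-1/2})$ for $\ell\le p<k\le4K$. Lemma C.1 yields $\|D_Rw\|\le C\delta_f^{1/10}$.

For $h\in\mathcal S_\Lambda$, identity (3) and the chain rule give
$$|\langle R,h\rangle|\le\sum_i\|\partial_iF(w_1,\dots,w_r)\|\,\|D_Rw_i\|\le C\Lambda\delta_f^{1/10}.$$
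Conclude with (9) and (10) as in Step 2. □

*Proof of Corollary 4.2.* In both parts, $\alpha\ge c$ by Lemma B.1. Part (a) follows from (i) and (iii), since $\varepsilon$ is arbitrary. The lower bound in (b) follows from (i). For the upper bound, apply (ii) with $t=\lfloor\delta_f^{-\gamma}\rfloor$, using $\mathcal A\subset\mathcal N_t$ and $1-\alpha\le Cd^{-\eta}$. If this $t$ is below the logarithmic threshold, the claimed bound exceeds one after enlarging $C$. □

*Proof of Corollary 4.3.* Both classes contain $\Pi_{\mathcal V}f$ on $\mathcal E_1$, which gives the upper bound. For $f=f_{\lfloor d/\ell\rfloor}$, equation (1) gives $\delta_f\le C/d$, so $t=\lfloor d^{\gamma/2}\rfloor$ is admissible in (ii). The expected error of either class is then at least $(1-\varepsilon)\alpha-C/t$. Lemma B.1 gives $\alpha\asymp\min\{1,d^\ell/m\}\ge(\log d)^{-L}$, so $1/t=o(\alpha)$. Since $\varepsilon$ is arbitrary, the result follows. □
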